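# A pure lattice state has a short-range causal explanation in some theory if and only if it is invertible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations on a causal structure can be defined in any theory whose operations form a causal symmetric monoidal category, and such a theory may be far stronger than quantum theory. We show that this strength gains at most a constant factor in range when the task is to explain a pure quantum state on a lattice. Let $\psi$ be a pure state of finite-dimensional systems on a finite subset of $\mathbb Z^d$ or of a $d$-dimensional discrete torus. Suppose that the statistics of every quantum experiment on $\psi$ can be reproduced to any precision, in some theory, by a preparation in which sites more than $r$ apart have no common cause. We prove that $\psi$ is then the exact output of $d+1$ layers of quantum channels of diameter $O(d^2r)$. Up to a factor in the range that depends only on $d$, the pure states with an explanation in some theory are therefore those with an explanation in quantum theory. These are the states that are invertible by a finite-range circuit.

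In particular, no such theory explains the states of a topological code at short range. For the toric code we also give an explicit seven-party inequality, whose violation tolerates a constant error at every system size.

**Contents**

1. Introduction
2. What is a causal explanation?
3. Correlations of the toric code
4. Quantum states within any theory
5. Gluing pure states
6. Explainable states as invertible states

Appendix A. Purification technicalities

Appendix B. Coverings of lattices

## 1. Introduction

Bell's theorem [1] compares a classical and a quantum explanation of one experiment on a fixed causal structure. Fritz [2], and independently Henson, Lal and Pusey [3], showed how to make such comparisons on any directed acyclic graph and for any theory. In [2], a theory is a symmetric monoidal category $\mathtt C$ with a few additional properties, and it determines a set of $\mathtt C$-correlations on every graph. Constraints valid for all theories at once have since been derived with the inflation technique [4–6].

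Theories of this generality can be very strong. They may contain Popescu–Rohrlich boxes [7]. Fermions already produce network correlations that qubits cannot [8]. There is even an operational theory in which four parties agree on a random bit although no event lies in the past of all four [9].

Yet the framework contains a physical assumption: every explanation starts from parentless events that act on nothing. Real sources act on the ground state of some medium or field. One feels entitled to ignore this background when its distant regions are uncorrelated, which is exactly what the notion of *correlation* in [2, Definition 3.1] demands. But the planar ground state of the toric code [10] has no correlations beyond one lattice spacing, and still quantum circuits need a depth proportional to the size of the system to prepare topologically ordered states [11–13]. Is this a limitation of quantum operations, or of causality itself? More generally, which quantum states can be traced back to short-range causes, if we are free to invent the theory?

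This paper has three aims.

(a) We answer the question for all pure states of finite-dimensional systems on a lattice, up to a constant factor in the range. A state has a short-range explanation in some theory precisely when it is **invertible**, meaning that together with some second state it is the output of a short-range unitary circuit. This is the strictly local form of Kitaev's notion of short-range entanglement [14]. Invertibility thereby acquires a characterization in terms of observed statistics and causal structure alone.

(b) We obtain lower bounds on the preparation of topological order that assume neither quantum theory nor anything about the measurement devices. Inflation has been used to show that graph states cannot be prepared by bipartite quantum sources [15], and to obtain theory-independent results for particular states such as GHZ and cluster states [6, 16]. The toric code has been self-tested within quantum theory [17]. To our knowledge, no general converse, turning an explanation in an arbitrary theory into a quantum circuit, was known.

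(c) We show that the assumption of independent sources says more than the absence of correlations. Simple measurements on the toric code ground state satisfy every independence relation of a certain network, but are not a $\mathtt C$-correlation on it for any $\mathtt C$. That such distributions exist is known [3]. Here they come from a ground state with no correlations at a distance.

### Summary and statement of results

Section 2 defines what it means for a state to have an **explanation of range $r$**. For every quantum experiment on the state and every precision, some theory must reproduce the statistics on a causal structure in which sites more than $r$ apart have disjoint pasts. The theory, the structure and all the operations may depend on the experiment and on the precision.

Section 3 treats the toric code by hand. Theorem 3.1 is an inequality for seven parties that holds in every theory. Theorem 3.2 shows that a patch of side $30r$ yields statistics at total variation distance more than $1/40$ from everything achievable at range $r$.

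The general result has two steps. In Section 4 we cut two copies of a hypothetical preparation and reconnect them crosswise. Proposition 4.1 shows that the outcome is described by a genuine density matrix, although the theory is unknown. In Section 5 we show that, for a pure state, this reconnection can be carried out by local quantum channels. These channels glue independent samples of the state together.

Section 6 repeats the gluing $d$ times and proves the main result, Theorem 6.1. On a lattice it reads as follows.

> *Let $\psi$ be a pure state of finite-dimensional systems on a finite subset of $\mathbb Z^d$ or $(\mathbb Z/L)^d$. If $\psi$ has an explanation of range $r$, then it is the exact output of $d+1$ layers of quantum channels of diameter at most $(4d^2+12d+2)\,r$.*

Conversely, such a circuit is an explanation of range $O(d^3r)$.

Several ingredients have precedents. Smith, Wolfe and Spekkens [18] relate inflation to the quantum marginal problem when the causes are assumed to be quantum, and Proposition 4.1 derives constraints of their type without that assumption. It was recently shown that exact correlations can force a theory to contain quantum subsystems [19]. Our Section 4 is similar in spirit, but does not use that result. Local tomography of a non-signalling box gives a Hermitian operator that need not be positive [20, 21], and the idea that teleportation exposes this defect goes back to [22]. Building up a state along a covering by $d+1$ colours is used in [23, 24] to learn circuits for states already known to be invertible or shallow. In our setting the existence of the circuit is what has to be proved.

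### Terminology and notation

All graphs are finite, directed and acyclic. As in [2], $\mathrm{pst}(U)$ is the causal past of a set of nodes $U$, including $U$ itself, and $o[v]$ is the outcome at $v$.

The set of **sites** $\Lambda$ is a finite metric space. Lattices carry the $\ell^\infty$ metric, and the range $r$ is a positive integer. For $A\subseteq\Lambda$ we put
$$A^t:=\{v\in\Lambda \mid \mathrm{dist}(v,A)\le t\}.$$
Each site $v$ carries a finite-dimensional Hilbert space $\mathcal H_v$. After a local embedding we may assume that it consists of qubits. The marginal of a state $\rho$ on $A$ is $\rho_A$. Two systems are **uncorrelated** if their joint marginal is a product.

### Disclaimer

The main theorem concerns pure states and explanations that can be made arbitrarily precise. We prove no version for mixed states, and no general error bound that is uniform in the size of the system. Theorem 3.2 is uniform, but it concerns one model. Randomness shared among distant sites counts as a common cause and is not allowed. The experiments of Section 4 pass systems through intermediate nodes, so they are not plain Bell tests. Finally, a theory in the sense of [2] allows its devices to be duplicated and rewired freely. All our negative results depend on this.

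## 2. What is a causal explanation?

We recall the framework of [2, Section 5]. A **theory** is a strict symmetric monoidal category $\mathtt C$ with the following properties.

- The sets of morphisms are modules over $\mathbb R_{\ge0}$, and composition and tensor product are bilinear.
- We have $\mathtt C(I,I)=\mathbb R_{\ge0}$ for the monoidal unit $I$.
- There is a symmetric monoidal subcategory of *normalized* operations, containing all identities, in which $I$ is terminal. The unique normalized operation $X\to I$ is called discarding.

A **model** on a graph assigns an object to each edge. To each node it assigns a finite family of operations from the incoming to the outgoing objects, indexed by the outcome, whose sum is normalized. Evaluating the diagram gives a distribution of the outcomes, called a **$\mathtt C$-correlation**. We need two facts, both established in [2, Theorem 5.1 and its proof].

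- **(F1)** The marginal on $U$ is computed from the part of the diagram on $\mathrm{pst}(U)$, with all edges leaving that part discarded.
- **(F2)** If $\mathrm{pst}(U)\cap\mathrm{pst}(W)=\emptyset$, then $o[U]$ and $o[W]$ are independent.

The next definition is a slight variant of the non-fanout inflations of [4].

**2.1. Definition.** An **inflation** of a graph $G$ is a graph homomorphism $\pi:K\to G$ which, at every node of $K$, is bijective on incoming edges and injective on outgoing edges. A set $U$ of nodes of $K$ is **injectable** if $\pi$ is injective on $\mathrm{pst}(U)$.

**2.2. Lemma.** *Let $P$ be a $\mathtt C$-correlation on $G$ and let $\pi:K\to G$ be an inflation. Then there is a distribution $Q$ of outcomes on $K$ such that:*

*(a) for injectable $U$, the marginal of $Q$ on $U$ is the marginal of $P$ on $\pi(U)$;*

*(b) sets with disjoint pasts are independent.*

*Proof.* Give each node and edge of $K$ the label of its image, and discard the outputs for which $K$ has no edge. This is a model on $K$. Let $Q$ be its distribution. Then (b) is (F2). If $U$ is injectable, $\pi$ restricts to an isomorphism of labelled graphs from $\mathrm{pst}(U)$ to $\mathrm{pst}(\pi(U))$, so (a) follows from (F1). $\square$

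A quantum state is not itself a correlation. To ask whether an arbitrary theory explains it, we look at the statistics that can be extracted from it.

**2.3. Definition.** An **experiment** is a graph $E$ that has the sites among its parentless nodes, together with a finite-dimensional quantum model in which the operations at each site $v$ take $\mathcal H_v$ as an additional input. Feeding in a state $\rho$ gives a distribution $P^E_\rho$.

A **preparation of range $r$** is a graph $G$ that has the sites among its childless nodes, such that any two sites more than $r$ apart have disjoint pasts. We write $G\cup E$ for the graph obtained by joining $G$ and $E$ along the sites.

A preparation may have any number of layers. This matters, because intermediate nodes cannot in general be removed from non-classical models [25].

**2.4. Definition.** A state $\rho$ has an **explanation of range $r$** if the following holds for every experiment $E$ and every $\varepsilon>0$. There are a preparation $G$ of range $r$, a theory $\mathtt C$, and a $\mathtt C$-correlation on $G\cup E$ whose marginal on $E$ is within $\varepsilon$ of $P^E_\rho$ in total variation distance.

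Only the graph and the statistics of $E$ enter this definition. The explanation may replace every operation, including those of the experimenter, by operations of its own.

**2.5. Definition.** An **$(m,R)$-circuit** consists of $m$ layers, each a tensor product of quantum channels acting on disjoint sets of sites of diameter at most $R$. The systems at the sites are initially trivial, and their dimensions may change from layer to layer.

A pure state $\psi$ is **$(m,R)$-invertible** if there is a pure state $\psi'$ of additional systems at the same sites such that $\psi\otimes\psi'$ arises from a product of single-site pure states through $m$ such layers of unitaries.

**2.6. Proposition.** *A pure state is the output of an $(m,R)$-circuit if and only if it is $(m,R)$-invertible. In that case it has an explanation of range $(2m-1)R$, which is exact and uses quantum theory.*

*Proof.* Given the circuit, dilate every channel to a unitary, and store its environment at a site on which it acts. The total output is pure and has the pure marginal $\psi$, so it is of the form $\psi\otimes\psi'$. Conversely, let the first layer also prepare the product state, and let the last layer discard $\psi'$.

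The channels and wires of the circuit form a preparation. A channel acts on a set of diameter at most $R$, and each later layer increases the diameter of its future by at most $2R$. So the range is at most $(2m-1)R$. $\square$

## 3. Correlations of the toric code

We begin with an example in which the obstruction is visible directly. There are seven parties: a centre $c$, four middle parties $m_{ik}$, and two far parties $f_i$, where $i\in\{1,2\}$ and $k\in\{0,1\}$. We call $m_{ik}$ **adjacent** to $c$ and to $f_i$, and no other pairs are adjacent. The parties thus form two squares with the common corner $c$.

Their outcomes are
$$o[c]=(t,u)\in\{0,1\}\times\{\pm1\},\qquad o[m_{ik}]=\mu_{ik}\in\{\pm1\},\qquad o[f_i]=(k_i,\delta_i)\in\{0,1\}\times\{\pm1\}.$$
Put $h_i:=\mu_{ik_i}\delta_i$. We say that the centre **errs** if
$$k_1\oplus k_2=t\qquad\text{and}\qquad h_1h_2\ne(-1)^{k_1}u .$$
Finally, let $p_{ik}:=P(k_i=k)$ and $s_{ik}:=\mathbb E[\mathbf 1_{k_i=k}\,h_i]$.

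**3.1. Theorem.** *Let the seven parties be childless nodes of a graph in which non-adjacent parties have disjoint pasts. Then every $\mathtt C$-correlation, in every theory $\mathtt C$, satisfies*
$$P(c\text{ errs})\ \ge\ \frac12\Big(\prod_{i,k}p_{ik}+\prod_{i,k}s_{ik}\Big).\tag{3.1}$$

*Proof.* We build an inflation with two copies of each far party. Start with the subgraph $K_0$ on the union of the pasts of $c$ and of the four $m_{ik}$. For each $(i,k)$, add a fresh copy of $\mathrm{pst}(f_i)\setminus\mathrm{pst}(m_{ik})$. Edges entering this copy from $\mathrm{pst}(m_{ik})$ start at the original nodes in $K_0$. Call the new copy of the far party $f_{ik}$.

No edge is used twice. Indeed, let $x\to y$ be an edge from $K_0$ into the copy $(i,k)$. Then $x$ lies in the pasts of $m_{ik}$ and $f_i$. No three parties are mutually adjacent, so $x$ lies in the past of no other party. Hence $y$ has no copy in $K_0$, and no other fresh copy is attached to $x$.

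The four pairs $\{m_{ik},f_{ik}\}$ have disjoint pasts. For every $(k_1,k_2)$, the set
$$\{c,\ m_{1k_1},\ f_{1k_1},\ m_{2k_2},\ f_{2k_2}\}$$
is injectable, because the past of $f_i$ is disjoint from the pasts of $c$ and of the parties in the other square.

Let $Q$ be as in Lemma 2.2, and let $h_{ik}$ be the product of the signs output by $m_{ik}$ and $f_{ik}$. Consider the event that each $f_{ik}$ reports its own index $k$ and that $\prod_{i,k}h_{ik}=1$. By independence of the four pairs, its probability is the right-hand side of (3.1).

Suppose that this event occurs and that the centre outputs $(t,u)$. There are two pairs $(k_1,k_2)$ with $k_1\oplus k_2=t$. Their two values of $h_{1k_1}h_{2k_2}$ have product $+1$, whereas their two values of $(-1)^{k_1}u$ have product $-1$. So the centre errs on one of these two injectable sets. By the union bound, the probability of the event is at most
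$$\sum_{k_1,k_2}P(c\text{ errs, and the far parties report }k_1,k_2)=P(c\text{ errs}).\qquad\square$$

In the toric code, each site of $\mathbb Z^2$ carries two qubits, belonging to the edges that point right and up from it. A star operator is the product of $X$ over the four edges at a vertex. A plaquette operator is the product of $Z$ around a face.

**3.2. Theorem.** *Let $\Lambda$ be a two-dimensional lattice containing a square of side $30r$, and let $\rho$ be a state in which all star and plaquette operators inside this square have the value $1$. There is an experiment $E$ with the following property. For every preparation $G$ of range $r$ and every theory $\mathtt C$, the marginal on $E$ of every $\mathtt C$-correlation on $G\cup E$ is at distance more than $1/40$ from $P^E_\rho$.*

*Proof.* Let $S_{10}$ be the product of the stars at the vertices in $[4r+1,12r]^2$, and let $S_{11}$ be the product of the plaquettes in $[0,8r]^2$. These are a loop of $X$'s and a loop of $Z$'s, supported on the boundaries of $[4r,12r]^2$ and $[0,8r]^2$. They share exactly two qubits, one at $(8r,4r)$ and one at $(4r,8r)$.

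Let $C_1$ and $F_1$ be the balls of radius $r$ about these two sites, and let $M_{1k}$ be the rest of the support of $S_{1k}$. Translating by $(14r,0)$ gives $S_{2k}$, $C_2$, $F_2$ and $M_{2k}$. Send $C_1\cup C_2$ to $c$, send $M_{ik}$ to $m_{ik}$, and send $F_i$ to $f_i$. The regions of non-adjacent parties are more than $r$ apart, so Theorem 3.1 applies to $G\cup E$.

Factor each loop as $S_{ik}=S^C_{ik}\otimes S^M_{ik}\otimes S^F_{ik}$. The operators $X_i:=S^C_{i0}$ and $Z_i:=S^C_{i1}$ anticommute. Put $Y_i:=\mathrm i X_iZ_i$. The measurements are as follows.

- The party $m_{ik}$ measures $S^M_{ik}$.
- The party $f_i$ picks $k_i$ uniformly at random and measures $S^F_{ik_i}$.
- The centre measures $Y_1Y_2$. On the result $+1$ it sets $t=0$ and obtains $u$ by measuring $X_1X_2$. On the result $-1$ it sets $t=1$ and obtains $u$ by measuring $X_1Z_2$.

The last of these is the measurement of Pusey, Barrett and Rudolph [26].

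We have $(X_1X_2)(Z_1Z_2)=-Y_1Y_2$ and $(X_1Z_2)(Z_1X_2)=Y_1Y_2$. So whenever $t=k_1\oplus k_2$, the centre has measured $S^C_{1k_1}S^C_{2k_2}$ and found the value $(-1)^{k_1}u$. Since $S_{1k_1}S_{2k_2}$ has the value $1$ in $\rho$, this equals $h_1h_2$. Hence the centre never errs.

Moreover $p_{ik}=1/2$. We also have $s_{ik}=0$, because $S^M_{ik}\otimes S^F_{ik}$ anticommutes with the stabilizer $S_{i,1-k}$.

A distribution within distance $\varepsilon\le1/40$ of this one has $P(c\text{ errs})\le\varepsilon$, $p_{ik}\ge\frac12-\varepsilon$ and $|s_{ik}|\le2\varepsilon$. It violates (3.1), since
$$\tfrac12\big(0.475^4-0.05^4\big)>0.0254>\tfrac1{40}.\qquad\square$$

**3.3. Remark.** In the planar ground state, a Pauli operator has nonzero expectation only if it is a product of closed loops, and each connected loop is itself a stabilizer. So sets of sites more than one step apart are uncorrelated. The statistics above are therefore a correlation in the sense of [2, Definition 3.1] on the network with one source for each adjacent pair of parties. No test of independence detects that anything is missing from this network.

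## 4. Quantum states within any theory

The preceding argument relied on Pauli operators. For a general state we need to control inflated preparations without knowing either the state or the theory.

Let $A,B\subseteq\Lambda$ be disjoint, and put $M:=A^r\cap B^r$. Inside two sheets $\Lambda\times\{1,2\}$, consider
$$T_0:=(A\times\{1\})\cup(B\times\{2\}),\qquad T_j:=(\Lambda\setminus M)\times\{j\}\quad(j=1,2),$$
and let $T:=T_0\cup T_1\cup T_2$. Each $(v,j)\in T$ carries a copy of $\mathcal H_v$.

**4.1. Proposition.** *Let $\rho$ be a state, pure or mixed, with an explanation of range $r$. Then there is a quantum state $\omega$ on $T$ such that:*

*(a) $\omega_{T_0}=\rho_{A\cup B}$;*

*(b) $\omega_{T_1\cup T_2}=\rho_{\Lambda\setminus M}\otimes\rho_{\Lambda\setminus M}$;*

*(c) two subsets of $T$ are uncorrelated if their underlying sets of sites are more than $r$ apart.*

So $\omega$ looks like two separate samples away from $M$, but like a single sample on $A\cup B$. Taking $A=B=\emptyset$ shows in particular that
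$$\rho_{U\cup W}=\rho_U\otimes\rho_W\qquad\text{whenever }\mathrm{dist}(U,W)>r.\tag{4.1}$$

Tomography on an inflated preparation easily gives a Hermitian operator with properties (a)–(c). The difficulty is positivity. In quantum theory, Bell measurements against a probe state would exhibit the relevant expectation values of $\omega$ as probabilities. In an unknown theory, nothing says that a Bell measurement addresses the same system as the tomography did. We force this by spreading every qubit over an error-correcting code.

*Proof.* **Step 1: two sheets.** Let $G$ be a preparation of range $r$. Call an edge $x\to y$ of $G$ *crossed* if $x\in\mathrm{pst}(A)$ and $y\in\mathrm{pst}(B)\setminus\mathrm{pst}(A)$. Define a graph $H$ with nodes $(x,j)$ for $j\in\{1,2\}$. A crossed edge of $G$ gives the two edges $(x,j)\to(y,3-j)$. Any other edge gives the two edges $(x,j)\to(y,j)$. The projection $H\to G$ is an inflation, and it has three properties.

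First, $T_0$ is injectable. Indeed, the set
$$\big(\mathrm{pst}(A)\times\{1\}\big)\cup\big((\mathrm{pst}(B)\setminus\mathrm{pst}(A))\times\{2\}\big)$$
contains $T_0$, is closed under taking parents, and projects injectively.

Second, $T_1$ and $T_2$ are injectable and have disjoint pasts. A site in the future of a crossed edge shares an ancestor with a site of $A$ and with a site of $B$, so it lies in $M$. Hence the past of $T_j$ stays in sheet $j$.

Third, subsets of $T$ whose underlying sets are more than $r$ apart have disjoint pasts, since this already holds for their images in $G$.

**Step 2: the experiments.** We use the seven-qubit code of Steane [27], whose shares are indexed by the points of the Fano plane. For each line $\ell$ of that plane and each $\sigma\in\{X,Y,Z\}$, the operator $\prod_{i\in\ell}\sigma_i$ acts on the code space as $\eta(\sigma)$ times the logical $\sigma$. Here $\eta(X)=\eta(Z)=1$ and $\eta(Y)=-1$. Every point is avoided by some line.

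A *slot* is a pair $s=(q,j)$, where $q$ is a qubit of some site and $j\in\{1,2\}$. Choose finite sets $\Phi_1\subseteq\Phi_2\subseteq\cdots$ of pure states of one qubit per slot, whose union is dense among all such pure states. A *setting* is a parentless node that outputs a uniformly random value and sends it to a single child.

The experiment $E_n$ consists of the following nodes.

- Each site $v$ forwards its qubits to a coder $e_v$, which also receives a setting $y_v\in\{1,2\}$.
- For each qubit $q$ of $v$, the coder encodes $q$ and sends share $i$ to a node $a_{s,i}$ with $s=(q,y_v)$. It sends fixed dummy qubits to the other slot of $q$.
- A parentless probe $p$ chooses $\varphi\in\Phi_n$ uniformly and outputs its choice. It prepares $\varphi$, encodes the qubit of each slot $s$, and sends share $i$ to a node $a'_{s,i}$.
- Each node $a_{s,i}$ or $a'_{s,i}$ has its own setting in $\{I,X,Y,Z\}$. It measures that observable projectively, outputs the result $\pm1$, and forwards the qubit to a node $b_{s,i}$.
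- The node $b_{s,i}$ performs a Bell measurement. It outputs the eigenvalues $\beta_{s,i}(\sigma)$ of $\sigma\otimes\sigma$ for $\sigma=X,Y,Z$. Its outcome set consists of the four triples with
$$\beta_{s,i}(X)\,\beta_{s,i}(Y)\,\beta_{s,i}(Z)=-1.\tag{4.2}$$

Fix a slot $s=(q,j)$, with $q$ at the site $v$, and fix $\sigma\in\{X,Y,Z\}$. Suppose that $y_v=j$ and that all fourteen settings of the slot lie in $\{I,\sigma\}$. Then the following hold with probability one under $P^{E_n}_\rho$.

- **(R1)** The product $\prod_{i\in\ell}\beta_{s,i}(\sigma)$ is the same for all lines $\ell$.
- **(R2)** If both settings of share $i$ equal $\sigma$, then $\beta_{s,i}(\sigma)=o[a_{s,i}]\,o[a'_{s,i}]$.

For (R1), the product of two such expressions is the value of a stabilizer of the two code blocks, and this stabilizer commutes with measurements of $\sigma$ on single shares. For (R2), both qubits reach $b_{s,i}$ in the eigenstates of $\sigma$ that were just observed.

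**Step 3: inflating the experiment.** Extend $H$ to an inflation $K$ of $G\cup E_n$ as follows. Attach to each $(v,j)\in T$ its own copies of $e_v$ and $y_v$. Add a single copy of the probe.

Call $(q,j)$ a *slot of $T$* if $q$ belongs to a site $v$ with $(v,j)\in T$. For each such slot, add one copy of its nodes and settings. Feed its $a$-nodes from the coder of $(v,j)$ and its $a'$-nodes from the probe. The slots of $T$ correspond exactly to the qubits of $T$. Let $N$ be their number.

Fix $n$, and take explanations of $E_n$ with errors tending to zero. Apply Lemma 2.2 to each of them, and keep only the outcomes of the nodes added in this step. This set of nodes does not depend on $G$ or on the theory, so a subsequence converges to a distribution $Q$.

The conclusions of Step 1 hold for every $G$. The corresponding independence relations therefore pass to $Q$, and the corresponding injectable marginals of $Q$ are exactly those of $P^{E_n}_\rho$. In particular, the settings are independent and uniform. We condition on all of them, always giving the value $j$ to the copy of $y_v$ at $(v,j)$. Then $Q$ has these properties.

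- **(Q1)** The law of a set of outcomes depends only on the settings in its past. The other settings are parentless nodes outside that past, and are therefore independent of it.
- **(Q2)** Rules (R1) and (R2) hold for each slot of $T$. The nodes of a slot, with their settings, the relevant copy of $y_v$ and the probe, form an injectable set, because each element of $T$ lies in $T_0$, $T_1$ or $T_2$.
- **(Q3)** The $a$-nodes of each one of $T_0$, $T_1$, $T_2$ have their quantum statistics. So do the $a'$-nodes jointly with the probe.
- **(Q4)** The $a$-nodes are independent of the $a'$-nodes and the probe taken together. The $a$-nodes of $T_1$ are independent of those of $T_2$. The $a$-nodes of two subsets of $T$ that are more than $r$ apart are independent.

**Step 4: tomography.** Let $\boldsymbol\sigma=(\sigma_s)$ be a string of Pauli operators, including the identity, on the qubits of $T$. Write $\langle\cdot\rangle_{\boldsymbol\sigma}$ for the expectation under $Q$ when all fourteen settings of each slot $s$ equal $\sigma_s$. Write $\langle\cdot\rangle_0$ when all these settings equal $I$.

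Fix a line $\ell_0$. For $\sigma\ne I$, put
$$\alpha_s(\sigma):=\eta(\sigma)\prod_{i\in\ell_0}o[a_{s,i}],\qquad \alpha'_s(\sigma):=\eta(\sigma)\prod_{i\in\ell_0}o[a'_{s,i}],\qquad \beta_s(\sigma):=\prod_{i\in\ell_0}\beta_{s,i}(\sigma).$$
For $\sigma=I$, let all three equal $1$. Define
$$w(\boldsymbol\sigma):=\Big\langle\prod_s\alpha_s(\sigma_s)\Big\rangle_{\boldsymbol\sigma},\qquad \omega_n:=2^{-N}\sum_{\boldsymbol\sigma}w(\boldsymbol\sigma)\,\boldsymbol\sigma .$$
This operator is Hermitian and has unit trace. Its marginal on a subset has as coefficients the $w(\boldsymbol\sigma)$ for strings supported there. By (Q1), (Q3) and (Q4), it satisfies (a), (b) and (c).

**Step 5: switching the settings.** We claim that for all $\boldsymbol\sigma$ and all $\varphi\in\Phi_n$,
$$\Big\langle\prod_s\beta_s(\sigma_s)\ \Big|\ o[p]=\varphi\Big\rangle_0=w(\boldsymbol\sigma)\,\mathrm{tr}(\varphi_T\,\boldsymbol\sigma),\tag{4.3}$$
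where $\varphi_T$ is the marginal of $\varphi$ on the slots of $T$.

Go through all pairs $(s,i)$ with $\sigma_s\ne I$, and switch the two settings of that share from $I$ to $\sigma_s$. Both before and after a switch, (R1) allows us to compute $\beta_s(\sigma_s)$ from a line that avoids $i$. The resulting expression, including the condition on $o[p]$, involves no node with either switched setting in its past. By (Q1), the switch does not change the expectation.

After all the switches, (R2) gives $\beta_s(\sigma_s)=\alpha_s(\sigma_s)\,\alpha'_s(\sigma_s)$. The expectation now factorizes by (Q4), and (Q3) identifies the second factor. This proves (4.3).

**Step 6: positivity.** A line has three points, so (4.2) gives $\beta_s(X)\beta_s(Y)\beta_s(Z)=-1$. Consequently
$$\tfrac14\big(1-\beta_s(X)-\beta_s(Y)-\beta_s(Z)\big)\in\{0,1\}.$$
Multiply these quantities over all slots of $T$, and take the expectation with all settings $I$, conditioned on $o[p]=\varphi$. Let $|\boldsymbol\sigma|$ be the number of non-identity entries of $\boldsymbol\sigma$. By (4.3),
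$$0\ \le\ 4^{-N}\sum_{\boldsymbol\sigma}(-1)^{|\boldsymbol\sigma|}\,w(\boldsymbol\sigma)\,\mathrm{tr}(\varphi_T\boldsymbol\sigma)\ =\ 2^{-N}\,\mathrm{tr}\big(\omega_n\,Y^{\otimes N}\varphi_T^{\mathsf T}\,Y^{\otimes N}\big).$$
The equality uses $Y\sigma^{\mathsf T}Y=-\sigma$ for $\sigma=X,Y,Z$.

Since $|w(\boldsymbol\sigma)|\le1$, the operators $\omega_n$ have a limit point $\omega$. It satisfies (a)–(c). It also satisfies the last inequality for every $\varphi\in\bigcup_n\Phi_n$, and hence for every pure $\varphi$. The operators $Y^{\otimes N}\varphi_T^{\mathsf T}Y^{\otimes N}$ then include all pure states on $T$. Therefore $\omega\ge0$. $\square$

## 5. Gluing pure states

Proposition 4.1 produces a state, but no way of making it. For pure states we can do better. The second sheet may be thought of as a fresh sample, which is to be attached to a part of the state that we already hold.

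**5.1. Proposition.** *Let $\psi$ be a pure state with an explanation of range $r$. Let $A,B\subseteq\Lambda$ be disjoint, and suppose that $B$ is the union of sets $B_1,\dots,B_m$ that are pairwise more than $5r$ apart. Put $M_j:=A^r\cap B_j^r$ and $M:=\bigcup_jM_j$. Then there are quantum channels $\mathcal N_j$, each taking two copies of the systems in $M_j$ to one copy of the systems in $M_j\cap(A\cup B)$, such that*
$$\psi_{A\cup B}=\Big(\bigotimes_j\mathcal N_j\otimes\mathrm{id}\Big)\Big(\psi_{A\cup M}\otimes\bigotimes_j\psi_{B_j\cup M_j}\Big).\tag{5.1}$$

*Proof.* We have $M=A^r\cap B^r$. Let $\omega$ be the state from Proposition 4.1, and let $\Psi:=\psi\otimes\psi$ on $\Lambda\times\{1,2\}$. Define holes and collars by
$$F_j:=M_j\times\{1,2\},\qquad F'_j:=F_j\cap T,\qquad C_j:=(M_j^r\setminus M_j)\times\{1,2\}.$$
Let $D$ be the complement of all holes and collars in $\Lambda\times\{1,2\}$.

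Since $M_j^r\subseteq B_j^{2r}$, the sets $M_j^r$ are pairwise more than $r$ apart. In particular they are disjoint, and $D\cup\bigcup_jC_j=T_1\cup T_2$. We now have three facts.

- By (4.1), each $F_j$ is uncorrelated in the pure state $\Psi$ with everything outside $F_j\cup C_j$.
- By Proposition 4.1(b), the states $\omega$ and $\Psi$ agree on $D\cup\bigcup_jC_j$.
- By Proposition 4.1(c), the blocks $F'_j\cup C_j$ are mutually uncorrelated in $\omega$.

These are the hypotheses of Lemma A.1. It yields channels $\mathcal N_j$ from $F_j$ to $F'_j$ with
$$\omega=\Big(\bigotimes_j\mathcal N_j\otimes\mathrm{id}\Big)(\Psi).$$

Now take the marginal on $T_0$, which contains every $F'_j$. On the left we obtain $\psi_{A\cup B}$, by Proposition 4.1(a). On the right, the only inputs that survive are $A\cup M$ in the first sheet and $B\cup M$ in the second. Finally, $\psi_{B\cup M}=\bigotimes_j\psi_{B_j\cup M_j}$ by (4.1). $\square$

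The unknown theory has disappeared from (5.1). Moreover, although the proof used two samples of the entire state, the channels need only the marginals on $A^r$ and on the $B_j^r$. This is what makes the construction repeatable.

For the toric code, take $A$ and $B$ to be the two halves of a large ring. The channels would have to join the halves at both ends, in such a way that the loop operator around the ring acquires the value $1$. The failure of this gluing is the same obstruction that we met in Section 3.

## 6. Explainable states as invertible states

**6.1. Theorem.** *Let $\Lambda=U_0\cup\dots\cup U_d$ be a finite metric space. Suppose that each $U_k$ is a union of pieces of diameter at most $D$ that are pairwise more than $(2d+5)r$ apart. If a pure state $\psi$ on $\Lambda$ has an explanation of range $r$, then it is the output of a $(d+1,R)$-circuit with*
$$R=D+2(d+1)r.$$

*Proof.* For $k=0,\dots,d$, put
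$$V_k:=(U_0\cup\dots\cup U_k)^{(d-k)r},$$
and let $V_{-1}:=\emptyset$. We construct layers $0,\dots,d$ such that the state after layer $k$ is $\psi_{V_k}$. This suffices, because $V_d=\Lambda$.

Suppose that $\psi_{V_{k-1}}$ has been prepared. Let $U_{k,1},U_{k,2},\dots$ be the pieces of $U_k$, and put
$$A:=(U_0\cup\dots\cup U_{k-1})^{(d-k)r},\qquad B_j:=U_{k,j}^{(d-k)r}\setminus A,\qquad B:=\bigcup_jB_j.$$
For $k=0$, the set $A$ is empty. In all cases $A\cup B=V_k$ and $A^r\subseteq V_{k-1}$. The sets $B_j$ are pairwise at distance more than
$$(2d+5)r-2(d-k)r\ \ge\ 5r .$$
So Proposition 5.1 applies, and we already hold its first input $\psi_{A\cup M}$ as a marginal.

Layer $k$ has one channel for each region $B_j^r$. It prepares a fresh sample of $\psi_{B_j\cup M_j}$ and applies $\mathcal N_j$ to the old and the fresh copy of $M_j$. All old systems outside $A\cup M$ are discarded, which is an operation on single sites.

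The regions $B_j^r$ are disjoint, and their diameter is at most $D+2(d-k+1)r\le R$. By (5.1), the output is $\psi_{V_k}$. $\square$

For lattices, Lemma B.1 provides the covering with $D=2d(2d+5)r$. Put
$$\gamma_d:=4d^2+12d+2,\qquad \kappa_d:=(2d+1)\gamma_d .$$
Let $r_{\mathrm{any}}(\psi)$ be the least range at which $\psi$ has an explanation. Let $r_{\mathrm Q}(\psi)$ be the least range of a preparation on which a quantum model outputs $\psi$ exactly. Theorem 6.1 and Proposition 2.6 together give the characterization.

**6.2. Corollary.** *Let $\psi$ be a pure state on a finite subset of $\mathbb Z^d$ or $(\mathbb Z/L)^d$. If $\psi$ has an explanation of range $r$, then it is $(d+1,\gamma_dr)$-invertible. In particular,*
$$r_{\mathrm{any}}(\psi)\ \le\ r_{\mathrm Q}(\psi)\ \le\ \kappa_d\,r_{\mathrm{any}}(\psi).$$
*For fixed $d$, a family of such states has explanations of bounded range if and only if its members are $(m,R)$-invertible with bounded $m$ and $R$.*

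The constants depend neither on the number of sites nor on their dimensions. The proof used only the experiments $E_n$, which can be chosen to depend only on the number of qubits at each site. So if $\psi$ is not $(d+1,\gamma_dr)$-invertible, a single one of these experiments has statistics at positive distance from those of all theories and all preparations of range $r$.

It is worth comparing this with the classical case. Every entangled pure state violates a Bell inequality [28], so classical theory explains no such state at any range. Passing from classical to quantum theory thus changes the class of pure lattice states with short-range explanations completely. Passing from quantum theory to an arbitrary theory does not change it at all.

Every lower bound on the range of quantum preparations with ancillas now holds in all theories, up to the factor $\kappa_d$. For example, the argument of Bravyi, Hastings and Verstraete [11] gives the following.

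**6.3. Corollary.** *Let $\psi$ be a pure state on a finite subset of $\mathbb Z^d$ or $(\mathbb Z/L)^d$ with an explanation of range $r$.*

*(a) There are operators $0\le H_v\le1$, supported on sets of diameter at most $\kappa_dr$, that annihilate $\psi$ and satisfy*
$$\sum_vH_v\ \ge\ 1-|\psi\rangle\langle\psi| .$$
*Thus $\psi$ is the unique ground state of a frustration-free local Hamiltonian with gap at least $1$.*

*(b) If some other state has the same marginals as $\psi$ on all sets of diameter at most $\Delta$, then $r>\Delta/\kappa_d$.*

*Proof.* By Corollary 6.2, we can write $\psi\otimes\psi'=\mathcal U\bigotimes_v|0_v\rangle$, where $\mathcal U$ consists of $d+1$ layers of unitaries of diameter at most $\gamma_dr$. The projectors
$$\Pi_v:=\mathcal U\big(1-|0_v\rangle\langle0_v|\big)\mathcal U^\dagger$$
are supported on sets of diameter at most $\kappa_dr$. They commute, and their common kernel is spanned by $\psi\otimes\psi'$. Hence $\sum_v\Pi_v$ dominates the projector onto the orthogonal complement of this vector.

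Let $H_v:=\langle\psi'|\Pi_v|\psi'\rangle$, the expectation being taken over the additional systems only. These operators have all the properties in (a).

For (b), suppose that $\Delta\ge\kappa_dr$. Then the other state also has energy zero, so by (a) it equals $\psi$. $\square$

Part (b) applies to every pure ground state of the toric code, the quantum double models and the Levin–Wen models on a torus. Whenever these ground spaces are degenerate, their states cannot be distinguished on regions whose diameter is below a constant fraction of the side length [10, 29, 30]. In every theory, an explanation of such a state therefore needs common causes that span a constant fraction of the system.

Three questions remain open. The first is whether Corollary 6.2 holds for mixed states. Proposition 4.1 does, but Lemma A.1 uses purity in an essential way. The second is whether there is a general approximate version, which would cover ground states with exponential tails. The tomography in Section 4 amplifies errors exponentially in the number of qubits, so a different test would be needed. The third is whether the factor $\kappa_d$ can be removed, so that a pure state explainable on a given graph could be prepared by quantum operations on that same graph.

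## Appendix A. Purification technicalities

We use two standard consequences of the uniqueness of purifications [31, Section 2.5]. Any purification of a state is obtained from a minimal one by an isometry on the purifying system. Any extension of a state is obtained from a purification by a channel on the purifying system.

**A.1. Lemma.** *Let $\Psi$ be a pure state on finite-dimensional systems $F_1,C_1,\dots,F_m,C_m,D$, in which each $F_j$ is uncorrelated with everything outside $F_jC_j$. Let $\omega$ be a state on $F'_1,C_1,\dots,F'_m,C_m,D$. Suppose that $\omega$ agrees with $\Psi$ on $C_1\cdots C_mD$, and that the blocks $F'_jC_j$ are mutually uncorrelated in $\omega$. Then there are channels $\mathcal N_j:F_j\to F'_j$ with*
$$\omega=\Big(\bigotimes_j\mathcal N_j\otimes\mathrm{id}\Big)(\Psi).$$

*Proof.* Let $O$ be the system outside $F_1C_1$. Take minimal purifications $\chi_1$ of $\Psi_{F_1}$ on $F_1K_1$, and $\xi_1$ of $\Psi_O$ on $K'_1O$. Their product is a minimal purification of $\Psi_{F_1O}$. Hence
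$$\Psi=W_1(\chi_1\otimes\xi_1)$$
for an isometry $W_1:K_1\otimes K'_1\to C_1$.

The state $\xi_1$ is obtained from $\Psi$ by a channel acting on $F_1C_1$. So in $\xi_1$, each remaining $F_j$ is still uncorrelated with everything outside $F_jC_j$. Repeating the argument gives
$$\Psi=W\Big(\bigotimes_j\chi_j\otimes\xi\Big),\qquad W=\bigotimes_jW_j,$$
where $\chi_j$ is pure on $F_jK_j$ and $\xi$ is pure on $K'_1\cdots K'_mD$.

The marginal of $\omega$ on $C_1\cdots C_m$ equals that of $\Psi$, so it is supported in the range of $W$. Thus $\omega=W\tilde\omega W^\dagger$ for a state $\tilde\omega$. Once the $F'_j$ are traced out, $\tilde\omega$ equals $\bigotimes_j(\chi_j)_{K_j}\otimes\xi$.

Since $\xi$ is pure, it splits off from $\tilde\omega$ as a tensor factor. The remaining systems $F'_jK_j$ are mutually uncorrelated, because the blocks $F'_jC_j$ are so in $\omega$. Therefore
$$\tilde\omega=\bigotimes_j\tilde\omega_j\otimes\xi,$$
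where $\tilde\omega_j$ is a state on $F'_jK_j$ that extends $(\chi_j)_{K_j}$.

As $\chi_j$ purifies this marginal, we have $\tilde\omega_j=(\mathcal N_j\otimes\mathrm{id})(\chi_j)$ for some channel $\mathcal N_j:F_j\to F'_j$. These channels act on different systems from $W$, and the claim follows. $\square$

## Appendix B. Coverings of lattices

We record the standard covering by shifted cubes.

**B.1. Lemma.** *Let $s$ be a positive integer. Every subset of $\mathbb Z^d$ or $(\mathbb Z/L)^d$ is covered by sets $U_0,\dots,U_d$, each of which is a union of pieces of diameter at most $2ds$ that are pairwise more than $s$ apart.*

*Proof.* It suffices to cover the whole lattice. For a torus with $L<(d+1)s$, a single piece will do.

Otherwise, cut each coordinate axis into consecutive intervals of lengths between $s$ and $2s$, labelled cyclically by $0,\dots,d$. On the torus, use $(d+1)\lfloor L/((d+1)s)\rfloor$ intervals of nearly equal length.

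Let $U_k$ consist of the points with no coordinate in an interval labelled $k$. The $d$ coordinates of a point exclude at most $d$ labels, so these sets cover the lattice. Each $U_k$ is a union of boxes whose sides consist of $d$ consecutive intervals. Any two of these boxes are separated, in some coordinate, by an interval labelled $k$. $\square$

## References

[1] J. S. Bell. On the Einstein Podolsky Rosen paradox. *Physics* 1:195–200, 1964.

[2] T. Fritz. Beyond Bell's theorem II: Scenarios with arbitrary causal structure. *Commun. Math. Phys.* 341:391–434, 2016. arXiv:1404.4812.

[3] J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* 16:113043, 2014.

[4] E. Wolfe, R. W. Spekkens and T. Fritz. The inflation technique for causal inference with latent variables. *J. Causal Inference* 7(2), 2019.

[5] N. Gisin, J.-D. Bancal, Y. Cai, P. Remy, A. Tavakoli, E. Zambrini Cruzeiro, S. Popescu and N. Brunner. Constraints on nonlocality in networks from no-signaling and independence. *Nat. Commun.* 11:2378, 2020.

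[6] X. Coiteux-Roy, E. Wolfe and M.-O. Renou. No bipartite-nonlocal causal theory can explain nature's correlations. *Phys. Rev. Lett.* 127:200401, 2021.

[7] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24:379–385, 1994.

[8] F. Moradi Kalarde, S. Boreiri, X. Xu, L. Tendick, S. Beigi, P. Perinotti, T. Guaita and M.-O. Renou. Fermions are fundamentally more nonlocal than bosons. arXiv:2606.12363.

[9] D. Centeno, A. Coquet, M. Ciudad Alañón, L. Tendick, M.-O. Renou and E. Wolfe. A missing causal principle: Coordination. arXiv:2605.03132.

[10] A. Kitaev. Fault-tolerant quantum computation by anyons. *Ann. Phys.* 303:2–30, 2003.

[11] S. Bravyi, M. B. Hastings and F. Verstraete. Lieb-Robinson bounds and the generation of correlations and topological quantum order. *Phys. Rev. Lett.* 97:050401, 2006.

[12] J. Haah. An invariant of topologically ordered states under local unitary transformations. *Commun. Math. Phys.* 342:771–801, 2016.

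[13] D. Aharonov and Y. Touati. Quantum circuit depth lower bounds for homological codes. arXiv:1810.03912.

[14] A. Kitaev. On the classification of short-range entangled states. Lecture at the Simons Center for Geometry and Physics, 2013.

[15] K. Hansenne, Z.-P. Xu, T. Kraft and O. Gühne. Symmetries in quantum networks lead to no-go theorems for entanglement distribution and to verification techniques. *Nat. Commun.* 13:496, 2022.

[16] X. Coiteux-Roy, O. Makuta, F. Curran, R. Augusiak and M.-O. Renou. The genuinely multipartite nonlocality of graph states is model-dependent. arXiv:2404.15861.

[17] G. Fróes, A. Wei, C. de Gois, D. Rochette and M.-O. Renou. Self-testing the toric code against classical communication. arXiv:2609.40259.

[18] I. D. Smith, E. Wolfe and R. W. Spekkens. Fully quantum inflation: quantum marginal problem constraints in the service of causal inference. *PRX Quantum* 7:010351, 2026.

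[19] Quantum theory from correlations. Preprint, arXiv:2612.41279.

[20] H. Barnum, S. Beigi, S. Boixo, M. B. Elliott and S. Wehner. Local quantum measurement and no-signaling imply quantum correlations. *Phys. Rev. Lett.* 104:140401, 2010.

[21] A. Acín et al. Unified framework for correlations in terms of local quantum observables. *Phys. Rev. Lett.* 104:140404, 2010.

[22] H. Barnum, C. A. Fuchs, J. M. Renes and A. Wilce. Influence-free states on compound quantum systems. arXiv:quant-ph/0507108.

[23] H.-S. Kim, I. H. Kim and D. Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544.

[24] Z. Landau and Y. Liu. Learning quantum states prepared by shallow circuits in polynomial time. arXiv:2410.23618.

[25] D. Centeno and E. Wolfe. Distinguishing quantum causal scenarios with indistinguishable classical analogs: The significance of intermediate latents. arXiv:2412.10238.

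[26] M. F. Pusey, J. Barrett and T. Rudolph. On the reality of the quantum state. *Nat. Phys.* 8:475–478, 2012.

[27] A. M. Steane. Error correcting codes in quantum theory. *Phys. Rev. Lett.* 77:793–797, 1996.

[28] N. Gisin. Bell's inequality holds for all non-product states. *Phys. Lett. A* 154:201–202, 1991.

[29] S. X. Cui, D. Ding, X. Han, G. Penington, D. Ranard, B. C. Rayhaun and Z. Shangnan. Kitaev's quantum double model as an error correcting code. *Quantum* 4:331, 2020.

[30] Y. Qiu and Z. Wang. Ground subspaces of topological phases of matter as error correcting codes. *Ann. Phys.* 422:168318, 2020.

[31] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.
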